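# A Jury Theorem for Variable Selection by Voting with Quantile Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai, Müller and Carroll (2026) select predictors by a vote among $K$ penalized quantile regressions fitted to the same data. We ask how many independent voters such a committee is worth. Suppose each voter misclassifies a predictor with probability at most $\pi$. We show that, on the event that each fit stays near its own quantile, the vote does so with probability $O(\pi^c)$ for an explicit $c>1$. This holds in finite samples for every fixed design, error distribution and convex penalty, without sample splitting. We identify the best exponent as the value of a finite-dimensional entropy problem. It lies between 1.39 and 1.43 for five votes out of nine, and between 1.53 and 1.55 for the majority of a large committee. For unanimity it is $\{2+o(1)\}\log\log K$. In particular, the vote can be selection consistent when no voter is.

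*Key words and phrases:* Hypercontractivity; Majority vote; Model selection consistency; Quantile regression; Stability selection.

## 1. Introduction

Variable selection can often be improved by running several selectors and keeping the predictors on which enough of them agree. The usual justification goes back to Condorcet: if independent voters each err with a small probability $\pi$, then $\alpha$ of them err together with probability of order $\pi^\alpha$.

Bounds of this kind obtain their independence from disjoint samples. Stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013) squares the selection probability of a procedure that sees half of the data. Chang et al. (2026) analyze a vote among quantile regressions computed on different machines. For arbitrarily dependent voters the best bound is linear in $\pi$ (Kuncheva et al., 2003; Gasparin and Ramdas, 2024).

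In the method of Dai, Müller and Carroll (2026), every voter sees all the data and only the loss function changes. Those authors prove that the vote is consistent when a majority of the voters are. Their simulations suggest more. With normal errors and validation tuning, their Table 1 reports 7.68 false positives for median regression and 1.11 for a majority of nine quantile regressions. This raises the question of whether changing the loss makes the voters independent to a guaranteed degree.

We show that for quantile losses it does, and we determine the degree. Theorem 1 bounds the probability of a joint error by a product of powers of the individual error probabilities. Theorem 2 verifies its only requirement for the weighted $L_1$ estimator of Dai, Müller and Carroll (2026). Theorem 3 gives the optimal exponent. To our knowledge these are the first design-free, superlinear error bounds for selectors that all use the same full sample.

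The argument builds on two classical ideas. A regression quantile is unchanged when responses move without crossing the fitted plane (Koenker and Bassett, 1978). Product inequalities of hypercontractive or Brascamp–Lieb type are dual to entropy inequalities, which tensorize and whose sharpness follows from the method of types (Ahlswede and Gács, 1976; Carlen and Cordero-Erausquin, 2009; Liu et al., 2017; Yu, 2021). Chen, Dafnis and Paouris (2015) treat the Gaussian case. Our main step is an entropy inequality for censored variables, which we derive from a logarithmic Sobolev inequality in the spirit of Gross (1975).

Section 2 presents the inequality and its consequences. Section 3 studies the optimal exponent, Section 4 gives numerical values and Section 5 concludes. Assumptions and proofs are in the Supplementary Material, which follows Section 5.

## 2. Voting by dependent quantile estimators

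We write $I(\cdot)$ for an indicator, $\triangle$ for the symmetric difference and $C$ for a positive constant that may change between lines. Consider the model
$$Y_i=X_i^{\rm T}\vartheta+\varepsilon_i\qquad(i=1,\dots,n),$$
with deterministic $X_i=(1,X_{i1},\dots,X_{ip})^{\rm T}$ and independent errors with distribution function $F$. The relevant predictors form the set $\mathcal Q=\{j\ge1:\vartheta_j\ne0\}$, of size $q$.

For $k=1,\dots,K$, let $\tau_k=k/(K+1)$ and $\ell_k(x)=x\{\tau_k-I(x<0)\}$. Voter $k$ computes
$$\widehat\vartheta_k=\arg\min_\theta\Big\{\sum_i\ell_k(Y_i-X_i^{\rm T}\theta)+\phi_k(\theta)\Big\},\tag{2.1}$$
where $\phi_k$ is a finite convex penalty. We assume that a minimizer exists for every response vector, and we take the one of least Euclidean norm.

A voter may compute finitely many fits of the form (2.1) in succession, each on a fixed subset of the observations. The penalty of a fit may depend measurably on that voter's earlier fits. It may also depend on the differences $\ell_k(Y_i-X_i^{\rm T}\theta')-\ell_k(Y_i-X_i^{\rm T}\theta'')$ between earlier fits $\theta'$ and $\theta''$. This covers reweighted $L_1$ penalties and tuning by validation or cross validation.

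The *ballot* $\widehat{\mathcal Q}_k\subset\{1,\dots,p\}$ is any measurable function of the fits of voter $k$, typically the support of the last one. The vote $\widehat{\mathcal Q}(\alpha)$ consists of the predictors on at least $\alpha$ ballots. Define
$$V_j=\sum_{k=1}^K I(j\in\widehat{\mathcal Q}_k\triangle\mathcal Q),\qquad \pi_j=\max_k{\rm pr}(j\in\widehat{\mathcal Q}_k\triangle\mathcal Q).$$
An irrelevant predictor is selected when $V_j\ge\alpha$. A relevant one is missed when $V_j\ge K-\alpha+1$.

### 2.1 Limitations of using different losses

Markov's inequality gives ${\rm pr}(V_j\ge\alpha)\le K\pi_j/\alpha$. Distinct loss functions do not by themselves improve this order.

For an example, take the expectile losses $\ell_k^{e}(x)=|\tau_k-I(x<0)|x^2$. Let $\vartheta=0$, let the errors be exponential, and let a single predictor equal one for $i=1$ and zero otherwise. Use the penalty $\lambda_k|\theta_1|+n\theta_1^2/2$. As $n\to\infty$, the intercept converges to the expectile $e_k$. Up to an event of vanishing probability, the predictor is then selected exactly when $|(\ell_k^{e})'(\varepsilon_1-e_k)|>\lambda_k$. For $\lambda_k=(\ell_k^{e})'(t-e_k)$ and large $t$, this event is $\{\varepsilon_1>t\}$ for every $k$. All the voters make the same mistake.

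Quantile voters can also coincide, for instance when they all return the same interpolating fit. We therefore ask that each voter stay near its own quantile. Fix $0<\delta\le1/\{2(K+1)\}$, and let $\mathcal L_k$ be the event that every fit $\theta$ of voter $k$ satisfies
$$F^{-1}(\tau_k-\delta)<X_i^{\rm T}(\theta-\vartheta)<F^{-1}(\tau_k+\delta)\qquad(i=1,\dots,n).\tag{2.2}$$
Put $\mathcal L=\bigcap_k\mathcal L_k$. Condition (2.2) asks for a fixed accuracy of the fitted values. It requires neither a convergence rate nor a correct support.

### 2.2 The product inequality

Let $u(t)=\log\{t/(1-t)\}$ and
$$\omega(t)=\frac{\sinh u(t)}{u(t)}=\frac{1-2t}{2t(1-t)\log\{(1-t)/t\}},\qquad \omega(1/2)=1.$$
The function $\omega$ is at least one and increases with $|t-1/2|$.

**Theorem 1.** *Consider voters $k_1<\dots<k_m$. Set $\Delta_0=\Delta_m=\infty$ and*
$$\Delta_l=\int_{\tau_{k_l}+\delta}^{\tau_{k_{l+1}}-\delta}\omega(t)\,dt\quad(1\le l<m),\qquad w_l=1-\tfrac12\big(e^{-\Delta_{l-1}}+e^{-\Delta_l}\big).$$
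*Let $E_l$ be any event determined by the fits of voter $k_l$. Then, for every $n$, $p$, design, $\vartheta$ and $F$,*
$${\rm pr}\Big\{\bigcap_{l=1}^m(E_l\cap\mathcal L_{k_l})\Big\}\le\prod_{l=1}^m{\rm pr}(E_l\cap\mathcal L_{k_l})^{w_l}.\tag{2.3}$$
*The exponents add up to $1+\sum_{l=1}^{m-1}(1-e^{-\Delta_l})$.*

**Remark 1.** Hölder's inequality gives (2.3) with exponents that sum to one, while independence would give a sum of $m$. Each gap between two bands thus contributes a fraction of an independent voter. The same proof covers errors with different distributions $F_i$, with $F_i$ in place of $F$ in (2.2).

**Corollary 1.** *Let $K=2\alpha-1\ge3$ and $c=2-\exp\{2\delta-(\alpha-1)/(K+1)\}$. Then*
$$E\big\{|\widehat{\mathcal Q}(\alpha)\triangle\mathcal Q|\,I(\mathcal L)\big\}\le K\sum_{j=1}^p\pi_j^{\,c}.$$

**Remark 2.** The corollary uses only pairs of voters, which keeps the constant small. For $K=9$ and $\delta=0.01$ it has $c>1.31$, and it improves on Markov's inequality once $\pi_j<0.005$. The bound of Shah and Samworth (2013) has exponent two, but it refers to a half-sample probability. When error probabilities decay exponentially in the sample size, squaring that probability only restores the full-sample rate. Our $\pi_j$ is already a full-sample probability.

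### 2.3 The weighted $L_1$ penalty

Dai, Müller and Carroll (2026) use $\phi_k(\theta)=n\lambda_{n,k}\sum_{j\ge1}d_{kj}|\theta_j|$ in two steps. The first step has unit weights. The second has weights derived from the SCAD penalty. These lie in $[0,1]$, and equal one whenever the first-step coefficient is at most $\lambda_{n,k}$ in absolute value.

**Theorem 2.** *Fix $K$ and $\delta$. Under Assumptions 1–3 in Section S1, these two-step voters satisfy ${\rm pr}(\mathcal L)\to1$.*

**Remark 3.** No irrepresentable condition or minimum signal strength is assumed. The tuning parameter may lie below $\{2\tau_k(1-\tau_k)\log p/n\}^{1/2}$, the usual level for suppressing all irrelevant predictors. The proof is uniform over the permitted range of $\lambda_{n,k}$. The parameter may therefore be chosen from a grid in that range using validation data with bounded covariates.

## 3. The effective number of independent voters

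Let $c^*(K,\alpha)$ be the supremum of all $c$ for which there are $\delta>0$ and $C<\infty$ such that
$${\rm pr}(V_j\ge\alpha,\ \mathcal L)\le C\pi_j^{\,c}\tag{3.1}$$
for all models, voters, ballots and $j$ as in Section 2. For independent voters the corresponding value is $\alpha$.

For a bounded probability density $h$ on $(0,1)$, write $G_h$ for its distribution function and $D(h)=\int h\log h$. Let
$${\rm kl}(g,t)=g\log(g/t)+(1-g)\log\{(1-g)/(1-t)\}.$$
For a coalition $\mathcal A\subset\{1,\dots,K\}$, let $\mathcal W(\mathcal A)$ be the set of $w\in[0,\infty)^{\mathcal A}$ such that
$$\sum_{k\in\mathcal A}w_k\,{\rm kl}\{G_h(\tau_k),\tau_k\}\le D(h)\quad\text{for all }h.\tag{3.2}$$
By Jensen's inequality, it suffices to check densities that are constant between the levels in $\mathcal A$.

Finally, put $k_0=\lfloor(K-\alpha)/2\rfloor+1$ and $\rho=K/(K-\alpha+1)$.

**Theorem 3.** *(a) The optimal exponent is*
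$$c^*(K,\alpha)=\min_{|\mathcal A|=\alpha}\ \max_{w\in\mathcal W(\mathcal A)}\ \sum_{k\in\mathcal A}w_k.$$

*(b) With both sums over $k_0\le k\le k_0+\alpha-2$,*
$$1+\sum_k\Big\{1-\exp\Big(-\int_{\tau_k}^{\tau_{k+1}}\omega\Big)\Big\}\le c^*(K,\alpha)\le1+\sum_k\tanh\frac{u(\tau_{k+1})-u(\tau_k)}4 .$$

*(c) As $\rho\to\infty$, $c^*(K,\alpha)=\{2+o(1)\}\log\log\rho$.*

*The upper bounds in (b) and (c) remain valid if ballots are restricted to supports of elastic net fits.*

**Remark 4.** For a simple majority, $K=2\alpha-1$, the levels in (b) lie in $[1/4,3/4]$. Hence
$$c^*\le1+\tfrac12\log3<1.55\ \text{ for every odd }K,\qquad \liminf_{K\to\infty}c^*\ge1+\int_{1/4}^{3/4}\omega>1.53.$$
No number of quantile losses makes a majority worth two independent voters. The exponent diverges only when $\alpha/K\to1$.

**Remark 5.** The upper bound in (b) comes from the joint normal limit of the quantile scores. For unanimity it grows like $(\log K)/2$. Part (c) shows that this approximation is far too optimistic over general designs: the true order is $\log\log K$.

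Theorems 2 and 3 and a union bound over $j$ give the following result.

**Corollary 2.** *Let $K=2\alpha-1$ and suppose the conditions of Theorem 2 hold. If $\sum_j\pi_j^{\,c}\to0$ for some $c<c^*(K,\alpha)$, then ${\rm pr}\{\widehat{\mathcal Q}(\alpha)=\mathcal Q\}\to1$.*

Unlike Proposition 1 of Dai, Müller and Carroll (2026), this does not require any voter to be consistent. The same conclusion holds for any voters with ${\rm pr}(\mathcal L)\to1$. Section S4 contains an elastic net example in which every voter fails with probability tending to one while the vote succeeds.

## 4. Numerical values

Table 1 evaluates Theorem 3(b) for the nine deciles used by Dai, Müller and Carroll (2026).

*Table 1: Bounds on $c^*(9,\alpha)$, rounded outward.*

| $\alpha$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Lower | 1.09 | 1.19 | 1.29 | 1.39 | 1.50 | 1.62 | 1.77 | 1.92 |
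| Upper | 1.11 | 1.21 | 1.32 | 1.43 | 1.56 | 1.69 | 1.89 | 2.09 |

To interpret the recommended threshold $\alpha=5$, suppose each ballot contains at most $s$ irrelevant predictors on average. As in Meinshausen and Bühlmann (2010), suppose also that each voter selects all irrelevant predictors with the same probability. On $\mathcal L$, the expected number of false positives of the vote is then at most $Cs^{1.39}/(p-q)^{0.39}$, for sufficiently small $\delta$. This tends to zero with growing $p-q$ even if each voter makes $(p-q)^{0.28}$ false selections.

## 5. Concluding remarks

A quantile voter uses the size of an error only within its own band. This gives a committee a fixed amount of independence, whatever the design and the error distribution. Expectile voters have no such guarantee.

Two limitations remain. We have no closed form for the exponent in Theorem 3(a), although the bounds for a large majority differ by less than 0.02. Also, Theorem 1 does not cover tuning by a criterion that involves the logarithm of the total loss, since such a criterion is not a function of loss differences.

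## Supplementary Material

### S1. Assumptions

These assumptions are used only in Theorem 2 and Corollary 2. Let $\xi_k=F^{-1}(\tau_k)$ and $\nu_n=(\log p/n)^{1/2}$, with $p\to\infty$.

**Assumption 1.** Near each $\xi_k$, $F$ has a continuous positive density.

**Assumption 2.** There are constants $M\ge1$ and $\kappa>0$ such that $|X_{ij}|\le M$, $\sum_iX_{ij}^2\le n$ and
$$n^{-1}\sum_i(X_i^{\rm T}v)^2\ge\kappa\|v\|_2^2-M\nu_n\|v\|_1^2\qquad(v\in\mathbb R^{p+1}).$$

**Assumption 3.** There are constants $0<A_0<A_1\le A_2$ such that $n\lambda_{n,k}^2/\{2\tau_k(1-\tau_k)\log p\}\in[A_1,A_2]$ and $(1+q+p^{1-A_0})\nu_n\to0$.

The last inequality in Assumption 2 holds if the normalized Gram matrix is entrywise within $M\nu_n$ of a matrix whose eigenvalues are at least $\kappa$.

### S2. Proofs of Theorem 1 and Corollary 1

Write $\varepsilon_i=F^{-1}(U_i)$ with independent uniform variables $U_i$. Let $\chi_k$ be the projection of $(0,1)$ onto $[\tau_k-\delta,\tau_k+\delta]$.

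**Lemma 1.** *If $E$ is determined by the fits of voter $k$, then $E\cap\mathcal L_k$ is determined by $\chi_k(U_1),\dots,\chi_k(U_n)$.*

*Proof.* Let $\widetilde Y_i=X_i^{\rm T}\vartheta+F^{-1}\{\chi_k(U_i)\}$, and let $O$ be the open set of $\theta$ satisfying (2.2). If $Y_i\ne\widetilde Y_i$, then both residuals are positive throughout $O$, or both are negative. Thus $\ell_k(Y_i-X_i^{\rm T}\theta)-\ell_k(\widetilde Y_i-X_i^{\rm T}\theta)$ is constant on $O$.

For a common penalty, the objectives based on $Y$ and $\widetilde Y$ therefore differ by a constant on $O$. Suppose the fit for one of them lies in $O$. It is a local minimizer of the other objective, hence a global one, and the two sets of minimizers agree within $O$. The fit then minimizes the norm locally, hence globally, over the other convex set of minimizers. The two fits coincide.

Loss differences between points of $O$ also coincide. By induction over the successive fits, all fits based on $Y$ lie in $O$ if and only if all fits based on $\widetilde Y$ do, and in that case they are equal. $\square$

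For a bounded density $h$ with $G=G_h$, define
$$\Lambda(t)=G(t)\log\frac{G(t)}t,\qquad R(t)=\{1-G(t)\}\log\frac{1-G(t)}{1-t},$$
$$D_{a,b}(h)=\Lambda(a)+\int_a^bh\log h+R(b).$$
For $a<b$, $D_{a,b}(h)$ is the relative entropy between the laws of the projection onto $[a,b]$ under $h$ and under the uniform density. Also $D_{t,t}(h)={\rm kl}\{G(t),t\}$. Put
$$J_\gamma(x,y)=\gamma x+(1-\gamma)y-x^\gamma y^{1-\gamma}\ge0.$$

**Lemma 2.** *Let $0<a_1\le b_1\le a_2\le\dots\le a_m\le b_m<1$. For $1\le l<m$, let $\gamma_l:[b_l,a_{l+1}]\to(0,1)$ be Lipschitz. Suppose that, for almost every $t$ and all $g\in(0,1)$,*
$$\gamma_l'(t)\,{\rm kl}(g,t)\le J_{\gamma_l(t)}(x,y),\qquad x=\frac gt,\quad y=\frac{1-g}{1-t}.\tag{S.1}$$
*Set $\gamma_0\equiv1$, $\gamma_m\equiv0$ and $w_l=\gamma_{l-1}(a_l)-\gamma_l(b_l)$. Then*
$$\sum_{l=1}^mw_lD_{a_l,b_l}(h)\le D(h)\quad\text{for every bounded density }h.\tag{S.2}$$

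*Proof.* By mixing with the uniform density and passing to the limit, we may assume that $h$ is bounded away from zero. Let $H_l=\gamma_l\Lambda-(1-\gamma_l)R$. With $g=G(t)$ in (S.1), we have almost everywhere
$$\Lambda'=h\log x+h-x,\qquad R'=-h\log y-h+y.$$
Writing $z=x^{\gamma_l}y^{1-\gamma_l}$, we obtain on $[b_l,a_{l+1}]$
$$H_l'=\gamma_l'\,{\rm kl}(g,t)-J_{\gamma_l}(x,y)+(h\log z+h-z)\le h\log h.$$
Here we used (S.1) and $h\log(z/h)\le z-h$.

Jensen's inequality gives $\int_0^{a_1}h\log h\ge H_0(a_1)$ and $\int_{b_m}^1h\log h\ge-H_m(b_m)$. Adding all the pieces yields
$$D(h)\ge\sum_{l=1}^m\Big\{H_{l-1}(a_l)+\int_{a_l}^{b_l}h\log h-H_l(b_l)\Big\}.$$
The $l$th term equals
$$D_{a_l,b_l}(h)-\{1-\gamma_{l-1}(a_l)\}D_{a_l,a_l}(h)-\gamma_l(b_l)D_{b_l,b_l}(h).$$
By data processing, the last two divergences are at most $D_{a_l,b_l}(h)$. The term is therefore at least $w_lD_{a_l,b_l}(h)$. $\square$

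To check (S.1) we use two known inequalities. With $x$ and $y$ as in (S.1),
$$2\omega(t)\,{\rm kl}(g,t)\le(\sqrt x-\sqrt y)^2,\qquad \min(\gamma,1-\gamma)(\sqrt x-\sqrt y)^2\le J_\gamma(x,y).\tag{S.3}$$
The first is the sharp logarithmic Sobolev inequality for the two-point law $(t,1-t)$, applied to the function with values $\sqrt x$ and $\sqrt y$ (Diaconis and Saloff-Coste, 1996, Theorem A.2). The second is due to Kittaneh and Manasrah (2010). For $\gamma\le1/2$ it is the weighted arithmetic–geometric mean inequality $2\gamma\sqrt{xy}+(1-2\gamma)y\ge x^\gamma y^{1-\gamma}$, and the other case is symmetric.

The next lemma is the standard tensorization step.

**Lemma 3.** *If (S.2) holds for nonnegative weights and $[a_l,b_l]=[\tau_{k_l}-\delta,\tau_{k_l}+\delta]$, then (2.3) holds with those weights.*

*Proof.* Let $E$ be the intersection in (2.3), and assume ${\rm pr}(E)>0$. Let $\mu$ be the law of $(U_1,\dots,U_n)$ given $E$. Let $h_i$ be the conditional density of $U_i$ given $U_1,\dots,U_{i-1}$ under $\mu$, which is almost surely bounded. By the chain rule and (S.2),
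$$-\log{\rm pr}(E)=\sum_iE_\mu D(h_i)\ge\sum_lw_l\sum_iE_\mu D_{a_l,b_l}(h_i).$$
By convexity of relative entropy, conditioning only on the projected past cannot increase the inner terms. A second use of the chain rule shows that the inner sum is at least the relative entropy of the law of $\{\chi_{k_l}(U_i)\}_{i\le n}$ under $\mu$ with respect to its unconditional law.

By Lemma 1, the former law is concentrated on a set whose unconditional probability is ${\rm pr}(E_l\cap\mathcal L_{k_l})$. The relative entropy is therefore at least $-\log{\rm pr}(E_l\cap\mathcal L_{k_l})$. $\square$

*Proof of Theorem 1.* On the $l$th gap, solve $\gamma_l'=2\omega\min(\gamma_l,1-\gamma_l)$ with initial value $e^{-\Delta_l}/2$. The solution reaches $1/2$ when half of the integral $\Delta_l$ has accumulated, and it ends at $1-e^{-\Delta_l}/2$. It satisfies (S.1) by (S.3). Lemma 2 produces the stated weights, and Lemma 3 gives (2.3). $\square$

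*Proof of Corollary 1.* We adapt the pairing argument of Shah and Samworth (2013). Pair voter $k$ with voter $k+\alpha-1$ modulo $K$. There are $K$ pairs, and each voter belongs to two. If $V_j\ge\alpha$, then $2V_j>K$, so both members of some pair misclassify $j$.

Since $\omega\ge1$, each pair has $\Delta_1\ge(\alpha-1)/(K+1)-2\delta$. Theorem 1 bounds its joint error probability on $\mathcal L$ by $\pi_j^c$. Now sum over the pairs and over $j$. $\square$

### S3. Proof of Theorem 2

The argument uses the identity of Knight (1998) and empirical process bounds of the kind in Belloni and Chernozhukov (2011). Fix $k$ and drop it from the notation. Put $e_i=\varepsilon_i-\xi$, $v=\theta-\vartheta-(\xi,0,\dots,0)^{\rm T}$ and
$$S_j=\sum_iX_{ij}\{\tau-I(e_i\le0)\},\qquad B_i(t)=\int_0^t\{I(e_i\le z)-I(e_i\le0)\}\,dz,$$
with $X_{i0}=1$. The objective minus its value at $v=0$ is
$$\Gamma(v)=\sum_iB_i(X_i^{\rm T}v)-\sum_{j\ge0}S_jv_j+n\lambda\sum_{j\ge1}d_j(|\vartheta_j+v_j|-|\vartheta_j|).$$

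Let $r=r_n\to0$ be deterministic and positive. For $|t|\le Mr$, Assumption 1 gives $EB_i(t)\ge t^2/C$. On this interval, $B_i$ is Lipschitz with constant $I_i=I(|e_i|\le Mr)$, and $EI_i\le Cr$. Let $\sigma_i$ be independent random signs. Symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and the sub-Gaussian maximal inequality give
$$E\sup_{\|v\|_1\le r}\Big|\sum_i(B_i-EB_i)(X_i^{\rm T}v)\Big|\le4r\,E\max_j\Big|\sum_i\sigma_iI_iX_{ij}\Big|\le Cn\nu_nr^{3/2}.$$

Let $\lambda_-$ be the smallest tuning parameter allowed by Assumption 3. Choose $\eta\in(0,1)$ with $(1-\eta)^2A_1>A_0$, and define
$$\mathcal T_0=\{0\}\cup\mathcal Q\cup\{j:|S_j|>(1-\eta)n\lambda_-\},\qquad \mathcal T=\mathcal T_0\cup\{j:d_j<1\}.$$
Since $\nu_n\to0$, Bernstein's inequality gives $E|\mathcal T_0|\le1+q+2p^{1-A_0}$ for large $n$. It also gives $\max_j|S_j|\le Cn\nu_n$ with probability tending to one.

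On that event, consider the last two sums in $\Gamma$. A coordinate outside $\mathcal T$ contributes at least $\eta n\lambda_-|v_j|$, and a coordinate in $\mathcal T$ contributes at least $-Cn\nu_n|v_j|$. Use $\sum_{j\in\mathcal T}|v_j|\le|\mathcal T|^{1/2}\|v\|_2$ and Assumption 2, and minimize the resulting quadratic in $\|v\|_2$. This gives
$$\inf_{\|v\|_1=r}\Gamma(v)\ge n\nu_n\big\{r/C-C\nu_n|\mathcal T|-O_P(r^{3/2})\big\},$$
uniformly in the permitted $\lambda$ and in $d\in[0,1]^p$. By convexity, if $\nu_n|\mathcal T|=o_P(r)$, then all minimizers have $\|v\|_1<r$ with probability tending to one.

In the first step $\mathcal T=\mathcal T_0$, and we may take $r_1=(\nu_nE|\mathcal T_0|)^{1/2}\to0$. At most $r_1/\lambda_-$ irrelevant predictors then receive a weight below one. So $\nu_n|\mathcal T|=O_P(r_1)$ in the second step, and we may take $r_2=r_1^{1/2}$.

In both steps $\max_i|X_i^{\rm T}v|\to0$ in probability. Since $F^{-1}(\tau-\delta)<\xi<F^{-1}(\tau+\delta)$, condition (2.2) follows. $\square$

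### S4. Proof of Theorem 3

We first show that narrow bands cost arbitrarily little.

**Lemma 4.** *Let $w\in\mathcal W(\mathcal A)$ and $\eta>0$. For all sufficiently small $\delta$ and all bounded densities $h$,*
$$\sum_{k\in\mathcal A}w_kD_{\tau_k-\delta,\tau_k+\delta}(h)\le(1+2\eta)D(h).$$

*Proof.* Testing (3.2) on a density with a single jump at $\tau_k$ shows that $w_k\le1$. Let $\Phi(x)=x\log x-x+1$, and let $\mathcal B$ be the union of the bands. Put $b=\int_{\mathcal B}\Phi(h)$ and $e=\int_{\mathcal B}|h-1|$.

For every $\zeta>0$ we have $(x-1)^2\le(\zeta x+C_\zeta)\Phi(x)$ on $[0,\infty)$. The Cauchy–Schwarz inequality gives $e^2\le(\zeta+2K\delta C_\zeta)b$. Hence $e^2\le o(1)\,b$ as $\delta\to0$, uniformly in $h$.

Let $\widetilde h$ equal one on $\mathcal B$ and $h$ elsewhere, and let $s=\int\widetilde h$. Write $\widetilde x_k$ and $\widetilde y_k$ for its averages to the left and right of $\tau_k$. Then
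$$\widetilde D_k:=\tau_k\Phi(\widetilde x_k)+(1-\tau_k)\Phi(\widetilde y_k)=s\,{\rm kl}\{G_{\widetilde h/s}(\tau_k),\tau_k\}+\Phi(s).$$
Also $sD(\widetilde h/s)+\Phi(s)=\int\Phi(\widetilde h)=D(h)-b$, and $\Phi(s)\le(s-1)^2\le e^2$. Thus (3.2) gives
$$\sum_kw_k\widetilde D_k\le D(h)-b+Ke^2.$$

Let $x_k$ and $y_k$ be the averages of $h$ to the left and right of the $k$th band. Then
$$D_{\tau_k-\delta,\tau_k+\delta}(h)\le\tau_k\Phi(x_k)+(1-\tau_k)\Phi(y_k)+\int_{\tau_k-\delta}^{\tau_k+\delta}\Phi(h).$$
All these averages lie in a bounded interval that depends only on $K$. Moreover $|x_k-\widetilde x_k|\le C(e+\delta|\widetilde x_k-1|)$, and likewise for $y_k$.

On a bounded interval,
$$(\widetilde x-1)^2\le C\Phi(\widetilde x),\qquad\Phi(x)\le(1+\eta)\Phi(\widetilde x)+C_\eta(x-\widetilde x)^2.$$
The second inequality holds near $x=\widetilde x=1$ because $\sqrt\Phi$ is Lipschitz there, and elsewhere by uniform continuity. Combining these bounds, the sum in the lemma is at most
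$$b+(1+\eta+C_\eta\delta^2)\{D(h)-b+Ke^2\}+C_\eta e^2.$$
Since $e^2\le o(1)\,b$ and $b\le D(h)$, this is at most $(1+2\eta)D(h)$ for small $\delta$. $\square$

All our examples use the following construction.

**Lemma 5.** *Fix an $N\times p$ matrix $(x_{ij})$ and numbers $\lambda_k\ge0$. Append $n-N$ observations whose predictors are zero. Take $\vartheta=0$, uniform errors, and $\phi_k(\theta)=\sum_{j\ge1}(\lambda_k|\theta_j|+n\theta_j^2/2)$. With probability tending to one as $n\to\infty$, the event $\mathcal L$ holds and, for $j\ge1$,*
$$n\widehat\vartheta_{kj}={\rm sign}(S_{kj})(|S_{kj}|-\lambda_k)_+,\qquad S_{kj}=\sum_{i\le N}x_{ij}\{\tau_k-I(U_i\le\tau_k)\}.$$

*Proof.* The optimality conditions for the slopes give $|\widehat\vartheta_{kj}|\le\sum_i|x_{ij}|/n$. The condition for the intercept places it between order statistics of the appended responses whose ranks are $n\tau_k+O(N)$. It therefore converges in probability to $F^{-1}(\tau_k)$.

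With probability tending to one, $\mathcal L$ thus holds and the first $N$ residuals have the signs of $U_i-\tau_k$. The optimality conditions for the slopes then give the formula. $\square$

Because $C$ and $\delta$ in (3.1) do not depend on $n$, we may compute the examples in the limit $n\to\infty$.

*Proof of (a).* Write $c(\mathcal A)$ for the inner maximum. Lemmas 3 and 4, with a union bound over the coalitions of size $\alpha$, give $c^*\ge\min_{\mathcal A}c(\mathcal A)$.

Conversely, fix $\mathcal A$ of size $\alpha$ and $c>c(\mathcal A)$. For $D(h)>0$, let $v(h)\in[0,1]^{\mathcal A}$ have coordinates ${\rm kl}\{G_h(\tau_k),\tau_k\}/D(h)$. For each probability vector $\beta$ on $\mathcal A$, the vector $\beta/\sup_h\beta^{\rm T}v(h)$ belongs to $\mathcal W(\mathcal A)$. Hence $\sup_h\beta^{\rm T}v(h)\ge1/c(\mathcal A)$. By the minimax theorem, some finite convex combination $\sum_{j=1}^pt_jv(h_j)$, with all $t_j>0$, has every coordinate greater than $1/c$.

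In Lemma 5, take $\lambda_k=0$ and let the predictors indicate disjoint groups of sizes $N_j=\lfloor Tt_j/D(h_j)\rfloor$, with $T$ large. The fit of voter $k$ reveals, for each group $j$, the fraction of its observations with $U_i\le\tau_k$. Let voter $k\in\mathcal A$ select predictor 1 exactly when, for every $j$, this fraction is within $T^{-1/3}$ of $G_{h_j}(\tau_k)$. The other voters select nothing.

By Stirling's formula for multinomial probabilities, voter $k$ errs with probability $\exp\{-T\sum_jt_jv_k(h_j)+o(T)\}$. This is at most $e^{-T/c}$ for large $T$. All members of $\mathcal A$ err together with probability at least
$$\exp\Big\{-\sum_jN_jD(h_j)-o(T)\Big\}=e^{-T-o(T)}.$$
Letting $T\to\infty$ in (3.1) gives $c^*\le c$. $\square$

*Proof of (b).* Apply Theorem 1 to each coalition of size $\alpha$ and let $\delta\to0$. The $\alpha-1$ gaps of a coalition contain distinct intervals $[\tau_k,\tau_{k+1}]$. The central intervals have the smallest integrals of $\omega$, which proves the lower bound.

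For the upper bound, let $\mathcal A_0=\{k_0,\dots,k_0+\alpha-1\}$. In Lemma 5 take $p=1$, $x_{i1}=1$ and $\lambda_k=z\{N\tau_k(1-\tau_k)\}^{1/2}$. As $N\to\infty$, the standardized scores converge to a Gaussian Markov chain $(Z_k)$ with unit variances. Its consecutive correlations are
$$r_k=\exp[-\{u(\tau_{k+1})-u(\tau_k)\}/2].$$
If $\Sigma$ is the correlation matrix on $\mathcal A_0$, the Markov factorization gives
$$\mathbf 1^{\rm T}\Sigma^{-1}\mathbf 1=1+\sum_k\frac{(1-r_k)^2}{1-r_k^2}=1+\sum_k\tanh\frac{u(\tau_{k+1})-u(\tau_k)}4.$$
As $z\to\infty$, each voter errs with probability $\exp\{-z^2/2+o(z^2)\}$. Integrating the Gaussian density over $[z,z+1]^\alpha$ shows that all of $\mathcal A_0$ err with probability at least $\exp\{-z^2\mathbf 1^{\rm T}\Sigma^{-1}\mathbf 1/2-o(z^2)\}$. This proves the upper bound. $\square$

The example promised after Corollary 2 consists of $p$ copies of this predictor on disjoint observations, with $K=2\alpha-1\ge3$. Choose $z$ so that ${\rm pr}(|Z_k|>z)=(\log p)/p$, and let $N$ and then $n$ grow sufficiently fast with $p$. The scores are independent across predictors, so every voter has a false positive with probability tending to one. On the other hand, $\sum_j\pi_j^c\to0$ for every $c>1$, so the vote is consistent.

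*Proof of the lower bound in (c).* Fix $\eta\in(0,1/4)$, and choose $M>1$ with $M^{-\eta}\le\eta$. As $t\to0$ we have $\omega(t)\sim\{2t\log(1/t)\}^{-1}$. We may therefore choose $t_0<1/4$ with $t\omega(t)\le\eta/(16M)$ for all $t\le t_0$. With $x$ and $y$ as in (S.1), we claim that
$$J_\gamma(x,y)\ge2(1-3\eta)\,\omega(t)\,{\rm kl}(g,t)\qquad(t\le t_0,\ 1-2\eta\le\gamma\le1-\eta).\tag{S.4}$$

If $x\ge My$, then $J_\gamma\ge(\gamma-M^{-\eta})x\ge(1-3\eta)(\sqrt x-\sqrt y)^2$, and (S.3) gives the claim. Suppose $x<My$. Since $y\le2$ and relative entropy is at most the chi-squared divergence,
$${\rm kl}(g,t)\le t(1-t)(x-y)^2\le8Mt(\sqrt x-\sqrt y)^2\le8MtJ_\gamma/\eta.$$
The choice of $t_0$ again gives (S.4). By symmetry, (S.4) also holds for $t\ge1-t_0$ and $\eta\le\gamma\le2\eta$.

Take any coalition of size $\alpha$ and apply Lemma 2 with $a_l=b_l=\tau_{k_l}$. Let $\Delta$ be the integral of $\omega$ over the gap under consideration, and choose $\gamma_l$ as follows.

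- On a gap inside $(0,t_0]$, it starts at $1-2\eta$ and rises by $\min\{\eta,2(1-3\eta)\Delta\}$, at a rate proportional to $\omega$.
- On a gap inside $[1-t_0,1)$, it rises by the same rule and ends at $2\eta$.
- On every other gap, it equals $1/2$.

Condition (S.1) holds by (S.4). The resulting weights are nonnegative, so they belong to $\mathcal W(\mathcal A)$. Their sum is one plus the total rise.

The levels of the coalition cut $(0,1)$ into intervals of length at most $1/\rho$. A gap $[a,b]\subset[1/\rho,t_0]$ therefore has $\Delta\le a\omega(a)\le\eta/2$, and its rise is $2(1-3\eta)\Delta$. Such gaps cover $[2/\rho,t_0-1/\rho]$. The same holds at the upper end. By (a),
$$c^*\ge4(1-3\eta)\int_{2/\rho}^{t_0-1/\rho}\omega(t)\,dt=\{2(1-3\eta)+o(1)\}\log\log\rho.$$
Now let $\eta\to0$. $\square$

*Proof of the upper bound in (c).* For $k\in\mathcal A_0$, put $L_k=-\log\{\tau_k(1-\tau_k)\}$. Since $k_0\ge(K-\alpha+1)/2$, we have $\log4\le L_k\le L:=\log(8\rho)$.

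Let $m=\lceil T/\log4\rceil$. In Lemma 5, use one predictor that takes the values $3^{-i}$ and $-3^{-i}$ on two observations with uniform variables $U_i$ and $U_i'$, for $i=1,\dots,m$. The score is
$$S_{k1}=\sum_{i=1}^m3^{-i}\{I(U_i'\le\tau_k)-I(U_i\le\tau_k)\}.$$
The digits in braces are independent, and each equals $1$ or $-1$ with probability $e^{-L_k}$ apiece.

For $k\in\mathcal A_0$, put $m_k=\lceil T/L_k\rceil$ and $\lambda_k=1/2-3^{-m_k}$. For the other voters put $\lambda_k=1$, so that they select nothing. A voter in $\mathcal A_0$ has $|S_{k1}|>\lambda_k$ exactly when its first $m_k$ digits are all $1$ or all $-1$. Hence $\pi_1\le2e^{-T}$.

Let $t_1=L$ and $t_i=\min\{L,T/(i-1)\}$ for $i\ge2$. If $m_k\ge i$, then $L_k\le t_i$, so $\min(\tau_k,1-\tau_k)\ge e^{-t_i}$. All members of $\mathcal A_0$ therefore select the predictor when $U_i'\le e^{-t_i}$ and $U_i>1-e^{-t_i}$ for every $i$. This event has probability $\exp(-2\sum_it_i)$, and
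$$\sum_{i=1}^mt_i\le L+\int_0^{T/\log4}\min(L,T/s)\,ds=L+T\{1+\log(L/\log4)\}.$$
Letting $T\to\infty$ in (3.1) gives $c^*\le2+2\log\{\log(8\rho)/\log4\}$. $\square$

## References

Ahlswede, R. and P. Gács (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability 4*, 925–939.

Belloni, A. and V. Chernozhukov (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics 39*, 82–130.

Carlen, E. A. and D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis 19*, 373–405.

Chang, J., Y. Jiang, L. Yang, and W.-X. Zhou (2026). Communication-efficient distributed quantile regression via signed voting. arXiv:2611.40929.

Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics 280*, 643–689.

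Dai, G., U. U. Müller, and R. J. Carroll (2026). Penalized regression with multiple loss functions and variable selection by voting. *Statistica Sinica 36*, 259–278.

Diaconis, P. and L. Saloff-Coste (1996). Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability 6*, 695–750.

Gasparin, M. and A. Ramdas (2024). Merging uncertainty sets via majority vote. arXiv:2401.09379.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics 97*, 1061–1083.

Kittaneh, F. and Y. Manasrah (2010). Improved Young and Heinz inequalities for matrices. *Journal of Mathematical Analysis and Applications 361*, 262–269.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics 26*, 755–770.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica 46*, 33–50.

Kuncheva, L. I., C. J. Whitaker, C. A. Shipp, and R. P. W. Duin (2003). Limits on the majority vote accuracy in classifier fusion. *Pattern Analysis and Applications 6*, 22–31.

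Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Berlin: Springer.

Liu, J., T. A. Courtade, P. Cuff, and S. Verdú (2017). Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse. arXiv:1702.06260.

Meinshausen, N. and P. Bühlmann (2010). Stability selection. *Journal of the Royal Statistical Society, Series B 72*, 417–473.

Shah, R. D. and R. J. Samworth (2013). Variable selection with error control: another look at stability selection. *Journal of the Royal Statistical Society, Series B 75*, 55–80.

Yu, L. (2021). Strong Brascamp–Lieb inequalities. arXiv:2102.06935.
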